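# Sharp limits on merit functions for an SQP method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential quadratic programming (SQP) methods of Taji and Fukushima and of Patriksson for variational inequalities with convex constraints take their multiplier estimate from a gap function regularized by a matrix $Q/\alpha$. Their analyses guarantee descent for a fixed $\alpha$ only when $\kappa:=\alpha m_F/\|Q\|$ is at least $1/2$, where $m_F$ is the modulus of strong monotonicity. We determine how far a different merit function can relax this condition.

There are two thresholds. If $\kappa\ge1/4$ and the ground set is bounded, an exact penalty function decreases along the SQP direction. If $\kappa\ge1/2$, so does a merit function without a penalty parameter. Both constants are optimal for $Q=I$. For every $\kappa<1/4$, there is a problem in four variables, with an affine mapping, whose SQP directions have a closed orbit, so that no locally Lipschitz function decreases along all of them. For every $\kappa<1/2$, no locally Lipschitz merit function that vanishes at solutions and is determined by the data near the current point is non-increasing on all problems. This holds already for convex programs with three variables and one constraint.

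**Keywords:** Variational inequalities, gap function, sequential quadratic programming, penalty parameter, periodic orbit.

## 1 Introduction

We study the variational inequality problem of finding $x^*\in X\cap G$ such that

$$F(x^*)^{\mathrm T}(z-x^*)\ge0,\qquad\forall z\in X\cap G.\tag{1}$$

Here $X\subseteq\Re^n$ is closed and convex with nonempty interior, and $G:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$. The functions $g_i:\Re^n\to\Re$ are convex and in $C^2$, and some $\hat x\in X$ (a Slater point) satisfies $g(\hat x)<0$. The mapping $F:\Re^n\to\Re^n$ is in $C^1$, with $z^{\mathrm T}\nabla F(x)z\ge m_F\|z\|^2$ for all $x,z$ and some $m_F\ge0$.

Fix a symmetric positive definite matrix $Q$ and a number $\alpha>0$. With $T(x):=\{y\mid g(x)+\nabla g(x)(y-x)\le0\}$, the linearized gap function is

$$\psi_\alpha(x):=\max_{y\in X\cap T(x)}\Big\{F(x)^{\mathrm T}(x-y)-\frac1{2\alpha}(y-x)^{\mathrm T}Q(y-x)\Big\},\qquad x\in X.\tag{2}$$

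We write its maximizer as $x+w$, and let $P(x)$ be the set of multipliers for the constraints defining $T(x)$. An *SQP direction* at $x$ is a vector $d$ with $x+d\in X\cap T(x)$ and

$$[F(x)+Hd]^{\mathrm T}(z-x-d)\ge0,\qquad\forall z\in X\cap T(x),\tag{3}$$

where $H:=\nabla F(x)+\sum_ip_i\nabla^2g_i(x)$ for some $p\in P(x)$. When $H$ is positive definite, (3) has exactly one solution. If $d=0$, then $x$ solves (1).

Taji and Fukushima [TaF95] search along $d$ with the penalty function

$$\psi_{\alpha,r}(x):=\psi_\alpha(x)+r\sum_{i=1}^m\max\{0,g_i(x)\},$$

taking $\alpha=1$. They require $r$ to dominate the multipliers, and they require the ratio

$$\kappa:=\alpha m_F/\|Q\|$$

to exceed $1/2$. The latter condition goes back to the Newton method of [TFI93] and remains in use; see [BeT26, Thm. 7.1]. Following Marcotte and Zhu [MaZ95], Patriksson [Pat] increases $\alpha$ adaptively, and he proposes to leave $r$ arbitrary. His estimate for strongly monotone problems [Pat, Cor. 3.4(b)] again needs $\kappa\ge1/2$. Later descent methods based on linearized gap functions [BiP12, BiP15] use exact penalization.

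These analyses concern particular merit functions. They leave open whether a better merit function would need neither a bound on the multipliers nor a condition on $\kappa$. We show that the obstacles belong to the direction (3) itself. Call a merit function *local* if its value at $x$ is determined by the data arbitrarily near $x$ (Definition 2.1). Our results are as follows.

| Range | Merit functions that descend along (3) |
|---|---|
| $\kappa\ge1/2$ | One local merit function serves all problems. |
| $1/4\le\kappa<1/2$ | Each problem with bounded $X$ has one, but no local merit function serves all problems. |
| $0\le\kappa<1/4$ | Some problem has none. |

The positive statements hold for every $Q$. The negative ones are proved for $Q=I$, with $n\ge3$ in the second row and $n\ge4$ in the third.

The positive statements are short refinements of the estimates in [TFI93, TaF95, Pat]. The main contribution is the two negative ones, Theorems 3.2 and 4.4. Several of their ingredients have precedents. Cycles are used to refute convergence of first-order methods in [GDT23], and smooth convex interpolation produces counterexamples in [BoP20]. A universal functional is shown not to exist, for periodic projections, in [BCC12]. Generating a net force from rapid oscillations is a familiar device in control theory.

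Section 2 proves the positive statements. Section 3 constructs the closed orbit, Section 4 excludes local merit functions, and Section 5 discusses the consequences.

## 2 Two descent results

We write $D^+M(x;d)$ and $D^-M(x;d)$ for the upper and lower limits of $[M(x+td)-M(x)]/t$ as $t\downarrow0$.

**Definition 2.1** (Merit functions). *A merit function for a problem $\mathcal P=(F,g)$ is a locally Lipschitz function $M:X\to\Re$ that is zero at the solutions of* (1) *and positive at the other points of $X\cap G$. It descends if $D^+M(x;d)<0$ for every non-solution $x\in X$ and every SQP direction $d$ at $x$.*

*A local merit function on a class of problems assigns a merit function $M_{\mathcal P}$ to each problem in the class, so that $M_{\mathcal P}(x)=M_{\mathcal P'}(x)$ whenever $\mathcal P$ and $\mathcal P'$ coincide on a neighbourhood of $x$.*

A local merit function may use $X$, $\alpha$, $Q$, $m_F$, derivatives of any order at $x$, and any subproblem built from them. It need not depend continuously on the data, and it may take either sign at infeasible points. For each fixed $r\ge0$, the function $\psi_{\alpha,r}$ is an example. Its values on $X\cap G$ are as required by [TaF96] and [Pat, Prop. 2.2], and the next lemma gives its Lipschitz continuity.

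Put $B:=Q/\alpha$ and $\|z\|_B^2:=z^{\mathrm T}Bz$. We omit the argument $x$ where it is clear.

**Lemma 2.2** (Basic estimates). *The sets $P(x)$ are nonempty and uniformly bounded on bounded subsets of $X$, and $\psi_\alpha$ is locally Lipschitz. If $d$ solves* (3) *for $p\in P(x)$, then*

$$D^+\psi_\alpha(x;d)\le F^{\mathrm T}d-w^{\mathrm T}Hd+w^{\mathrm T}Bd\le F^{\mathrm T}w+w^{\mathrm T}Bd-m_F\|d\|^2,\tag{4}$$

$$F^{\mathrm T}w\le-\|w\|_B^2+p^{\mathrm T}g.\tag{5}$$

*Proof.* For $p\ge0$, let

$$\Lambda_p(x):=\max_{y\in X}\big\{F(x)^{\mathrm T}(x-y)-\tfrac12\|y-x\|_B^2-p^{\mathrm T}[g(x)+\nabla g(x)(y-x)]\big\}.$$

The maximizer is a projection onto $X$. By Danskin's theorem, $\nabla\Lambda_p(x)$ exists and is continuous in $(x,p)$.

Convexity gives $g(x)+\nabla g(x)(\hat x-x)\le g(\hat x)<0$. Hence $\psi_\alpha(x)=\min_{p\ge0}\Lambda_p(x)$, and the minimum is attained precisely on $P(x)$. Inserting $y=\hat x$ and using $\psi_\alpha\le\Lambda_0$ bounds $P(x)$ on bounded sets. It follows that $\psi_\alpha$ is locally Lipschitz.

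For $p\in P(x)$ we have $D^+\psi_\alpha(x;d)\le\nabla\Lambda_p(x)^{\mathrm T}d$, which is the first inequality in (4). The second follows from (3) with $z=x+w$. The optimality condition for (2), tested at $x\in X$, gives $(F+Bw+\nabla g^{\mathrm T}p)^{\mathrm T}w\le0$. Complementarity turns this into (5). □

The function in part (b) below resembles the improvement function of the method of centres.

**Proposition 2.3** (Descent).

(a) *Let $\kappa\ge1/4$ and $r>\sup\{\|p\|_\infty\mid p\in P(x),\ x\in X\}$. (The supremum is finite if $X$ is bounded.) Then $\psi_{\alpha,r}$ descends.*

(b) *Let $\kappa\ge1/2$. Then $\Psi:=\max\{\psi_\alpha,g_1,\dots,g_m\}$ is a local merit function that descends, with $D^+\Psi(x;d)\le-\Psi(x)$.*

*Proof.* (a) Since $m_F\|d\|^2\ge\frac14\|d\|_B^2$, (4) and (5) give

$$D^+\psi_\alpha(x;d)\le-\|w-d/2\|_B^2+p^{\mathrm T}g.$$

Since $\nabla g_i^{\mathrm T}d\le-g_i$, the penalty term has directional derivative at most $-r\sum_i\max\{0,g_i\}$. The sum of these bounds is negative unless $x\in G$ and $w=d/2$. In that case (5) gives $F^{\mathrm T}d\le-\frac12\|d\|_B^2$. The first inequality in (4) then gives $D^+\psi_\alpha(x;d)\le-\frac12d^{\mathrm T}Hd$, which is negative at a non-solution.

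(b) The function $\Psi$ vanishes at solutions and is positive elsewhere on $X$. Since $F^{\mathrm T}w=-\psi_\alpha-\frac12\|w\|_B^2$ and $m_F\|d\|^2\ge\frac12\|d\|_B^2$, (4) gives

$$D^+\psi_\alpha(x;d)\le-\psi_\alpha(x)-\tfrac12\|w-d\|_B^2.$$

Together with $\nabla g_i^{\mathrm T}d\le-g_i$, this proves the claim. □

**Remark 2.4** (Normalization). From now on $Q=I$. Replacing $F$ by $\alpha F$ and $\alpha$ by $1$ leaves $w$ and $d$ unchanged. In the proofs we therefore take $\alpha=1$ and $m_F=\kappa$.

Replacing $(F,g)$ by $(F(x^0+cx)/c,\ g(x^0+cx)/c^2)$, and $X$ by $(X-x^0)/c$, preserves $m_F$ and the multipliers and divides $w$ and $d$ by $c$. We may therefore also assume that the interior of $X$ contains any prescribed ball about the origin. □

We denote the unit vectors by $e_i$, and put

$$u(\theta):=e_1\cos\theta+e_2\sin\theta,\qquad\tau(\theta):=u'(\theta).$$

## 3 A closed orbit

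We shall prescribe the values and gradients of the constraints along a circle. The following lemma extends them to convex functions. Its smoothing step is that of [Gho02].

**Lemma 3.1** (Convex interpolation). *Let $\gamma:\Re\to\Re$ and $a:\Re\to\Re^n$ be $2\pi$-periodic and in $C^\infty$, with*

$$\gamma(\vartheta)\ge\gamma(\theta)+a(\theta)^{\mathrm T}[u(\vartheta)-u(\theta)]+\tfrac12\|u(\vartheta)-u(\theta)\|^2,\qquad\forall\theta,\vartheta.\tag{6}$$

*Then some $g\in C^\infty(\Re^n)$ with $\nabla^2g\succeq I/4$ satisfies $g(u(\theta))=\gamma(\theta)$ and $\nabla g(u(\theta))=a(\theta)$ for all $\theta$.*

*Proof.* Let

$$q(y,\theta):=\gamma(\theta)+a(\theta)^{\mathrm T}[y-u(\theta)]+\tfrac14\|y-u(\theta)\|^2,\qquad h(y):=\max_\theta q(y,\theta).$$

Then $h-\frac14\|\cdot\|^2$ is convex. By (6),

$$q(u(\vartheta),\theta)\le\gamma(\vartheta)-\tfrac14\|u(\vartheta)-u(\theta)\|^2,$$

with equality at $\theta=\vartheta$. So for $y=u(\vartheta)$ the maximizer is unique modulo $2\pi$, and $\partial_\theta^2q\le-1/2$ there. By compactness and the implicit function theorem, the maximizer is a smooth function of $y$ on a neighbourhood $U$ of the circle. Thus $h$ is smooth on $U$ and has the required values and gradients.

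Let $\chi$ be smooth, compactly supported in $U$, and equal to one near the circle. Let $h_\varepsilon$ be a mollification of $h$. Then $\nabla^2h_\varepsilon\succeq I/2$, and $\chi(h-h_\varepsilon)\to0$ in $C^2$ as $\varepsilon\to0$. Take $g:=h_\varepsilon+\chi(h-h_\varepsilon)$ with $\varepsilon$ small. □

**Theorem 3.2** (No merit function for $\kappa<1/4$). *Let $Q=I$, $n\ge4$ and $0\le\alpha m_F<1/4$. There are an affine mapping $F$ with $\nabla F+\nabla F^{\mathrm T}=2m_FI$, five convex $C^\infty$ constraints, and a circle $C\subset\operatorname{int}X$ with the following properties.*

(a) *On $C$ we have $g<0$, and no point of $C$ solves* (1).

(b) *At each $x\in C$, the set $P(x)$ is a singleton and the SQP direction $d(x)$ is unique. The circle is a periodic orbit of $\dot x=d(x)$.*

*Consequently, every locally Lipschitz function $M:X\to\Re$ satisfies $D^-M(x;d(x))\ge0$ at some $x\in C$.*

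*Proof.* We use Remark 2.4 and take $C:=\{u(\theta)\mid\theta\in\Re\}$. Choose $\delta>0$ with $\beta:=m_F+2\delta<1/4$, and then $\sigma>0$ with

$$(1-4\beta)\sigma^2>1+\delta+\beta^2.\tag{7}$$

With $Jx:=x_1e_2-x_2e_1$, define

$$F(x):=m_Fx-\sigma Jx-(1+\delta+2\delta\beta)e_3-(\delta/4)e_4.$$

We shall arrange that, at $x=u(\theta)$, the solutions of (2) and (3) are given by

$$w=-\beta u+\sigma\tau+e_3,\qquad d=2\sigma\tau.$$

We may assume that $x$, $x+w$ and $x+d$ lie in $\operatorname{int}X$.

*Three constraints for the gap function.* Let $N$ be a large integer, and put $v:=u+\beta e_3$. For $j=1,2,3$, put $\phi_j:=N\theta+2\pi j/3$ and

$$\gamma_j:=-1,\qquad a_j:=e_3+(2+\cos\phi_j)v+(\sin\phi_j)e_4,\qquad p_j:=\frac\delta6(2+\sin\phi_j)>0.$$

Since $v^{\mathrm T}w=0$,

$$\gamma_j+a_j^{\mathrm T}w=0,\qquad\gamma_j+a_j^{\mathrm T}d=-1.\tag{8}$$

We have $\sum_jp_j=\delta$, $\sum_jp_j\cos\phi_j=0$ and $\sum_jp_j\sin\phi_j=\delta/4$. Therefore

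$$F+w+\sum_{j=1}^3p_ja_j=0,\qquad\sum_{j=1}^3p_ja_j'=2\delta\tau-\frac{N\delta}4v.\tag{9}$$

Any smooth $g_j$ with $\nabla g_j(u(\theta))=a_j(\theta)$ has $\nabla^2g_j\,\tau=a_j'$ on $C$. Also, $\nabla F\,\tau=m_F\tau+\sigma u$. For the multiplier vector $(p_1,p_2,p_3,0,0)$ we thus obtain

$$Hd=2\sigma\Big(\beta\tau+\sigma u-\frac{N\delta}4v\Big),\qquad w^{\mathrm T}Hd=0.$$

Let $\nu:=-F-Hd$ and $c:=2\sigma^2(1-2\beta)$. Then

$$\nu^{\mathrm T}d=c,\qquad\nu^{\mathrm T}w=\|w\|^2+\delta<c,\qquad\nu^{\mathrm T}u=\frac{\sigma N\delta}2-2\sigma^2-m_F.\tag{10}$$

The inequality in (10) is exactly (7).

*Two constraints for the SQP subproblem.* Choose smooth, positive, $2\pi$-periodic functions $s_4,s_5$, independent of $N$, such that

$$b_i:=s_i'+\frac{s_i}{2\sigma}\ge0,\qquad b_4=0\text{ on }[0,\pi],\qquad b_5=0\text{ on }[\pi,2\pi].$$

To do so, let $(\ln s_i)'$ be $-1/(2\sigma)$ plus a non-negative bump of integral $\pi/\sigma$ supported in the other half of the period. For $i=4,5$, put

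$$\gamma_i:=-s_i,\qquad a_i:=(s_i/c)\,\nu-b_i\tau.$$

By (10),

$$\gamma_i+a_i^{\mathrm T}w<0,\qquad\gamma_i+a_i^{\mathrm T}d=-2\sigma b_i\le0.\tag{11}$$

*Convexity.* All five pairs satisfy $a^{\mathrm T}\tau=\gamma'$. With $\vartheta=\theta+\Delta$, condition (6) therefore reads

$$\gamma(\theta+\Delta)-\gamma(\theta)-\gamma'(\theta)\sin\Delta+(a^{\mathrm T}u-1)(1-\cos\Delta)\ge0,\qquad|\Delta|\le\pi.$$

For $j\le3$ this holds because $\gamma_j$ is constant and $a_j^{\mathrm T}u\ge1$. For $i=4,5$, Taylor's theorem bounds the sum of the first three terms below by $-K(1-\cos\Delta)$, with $K$ independent of $N$. By (10), $a_i^{\mathrm T}u\to\infty$ uniformly as $N\to\infty$. So (6) holds for large $N$, and Lemma 3.1 supplies $g_1,\dots,g_5$.

*Verification.* Every point of $C$ is a Slater point interior to $X\cap G$, and $F\ne0$ on $C$. This proves (a).

By (8), (9) and (11), $x+w$ solves (2), with exactly the first three constraints active. Their gradients are linearly independent, since the three points $(\cos\phi_j,\sin\phi_j)$ are not collinear. Hence $P(x)=\{(p_1,p_2,p_3,0,0)\}$. The matrix $H$ is positive definite, also when $m_F=0$.

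By (8) and (11), $x+d\in T(x)$. For each $\theta$, some $i\in\{4,5\}$ has $b_i=0$. That constraint is active at $x+d$, and $F+Hd+(c/s_i)a_i=0$. So $d=2\sigma\tau$ is the unique solution of (3), which proves (b).

Finally, let $x$ minimize $M$ over $C$. The point $x+td$ is within $O(t^2)$ of $C$, so $M(x+td)\ge M(x)-O(t^2)$. □

## 4 Local merit functions

For $\kappa\ge1/4$, Proposition 2.3 rules out an example like the preceding one. We instead follow SQP directions through a chain of problems, each agreeing to first order with the next at a point. The chain starts arbitrarily near a solution of one fixed problem, and ends near a feasible non-solution of another.

Let $\mathcal C(m_F)$ be the class of problems $(\nabla f,g)$ with one constraint, where $f,g\in C^\infty(\Re^n)$, $\nabla^2f\succeq m_FI$, $\nabla^2g\succeq0$, and $X$ contains a Slater point. We call a problem *strict at $x$* if $\nabla^2f(x)\succ m_FI$ and $\nabla^2g(x)\succ0$. Its *state at $x$* is $(x,F(x),g(x),\nabla g(x))$.

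In the three lemmas below we assume that $n\ge3$, $\alpha=1$, $1/4\le m_F<1/2$, and $\{x\mid\|x\|\le15\}\subset\operatorname{int}X$. We also suppose that $M$ is a local merit function on $\mathcal C(m_F)$ such that

$$D^-M_{\mathcal P}(x;d)\le0\quad\text{for all }\mathcal P\in\mathcal C(m_F),\ x\in X\text{ and SQP directions }d\text{ at }x.\tag{12}$$

The first fixed problem is $\mathcal P^*$, given by $F^*(x):=x$ and $g^*(x):=x_1-x_3$. Its solution is $0$.

**Lemma 4.1** (A minimum principle). *Let $\mathcal P\in\mathcal C(m_F)$, and let $S\subset X$ be a closed ball. Suppose that $L\in C^1$ satisfies $\nabla L(y)^{\mathrm T}d<0$ for all $y\in S$ and all SQP directions $d$ at $y$. Then $\min_SM_{\mathcal P}=\min_{\partial S}M_{\mathcal P}$. If $g>0$ on $S$, one may take $L=g$.*

*Proof.* By (12), $M_{\mathcal P}+\eta L$ has no minimizer in the interior of $S$ when $\eta>0$. Let $\eta\downarrow0$. The last statement follows from $\nabla g^{\mathrm T}d\le-g$. □

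**Lemma 4.2** (Dependence on the state). *Let $\mathcal P_1,\mathcal P_2\in\mathcal C(m_F)$ have the same state at a point $x$ with $\|x\|\le10$ and $0<g(x)<1/2$. Let $\mathcal P_2$ be strict at $x$.*

(a) *If $\mathcal P_1$ is strict at $x$, then $M_{\mathcal P_1}(x)=M_{\mathcal P_2}(x)$.*

(b) *If $\mathcal P_1=\mathcal P^*$, then $M_{\mathcal P_1}(x)\ge M_{\mathcal P_2}(x)$.*

*Proof.* For each small $\delta>0$, we construct a problem in $\mathcal C(m_F)$ that equals $\mathcal P_1$ near $x$, equals $\mathcal P_2$ where $\|y-x\|\ge\delta/2$, and has $g>0$ where $\|y-x\|\le\delta$. Locality and Lemma 4.1 then give

$$M_{\mathcal P_1}(x)\ge\min_{\|y-x\|=\delta}M_{\mathcal P_2}(y).$$

Letting $\delta\downarrow0$ gives $M_{\mathcal P_1}(x)\ge M_{\mathcal P_2}(x)$. In case (a), equality follows by symmetry.

(a) Write $\mathcal P_k=(\nabla f^k,g^k)$, and normalize $f^1(x)=f^2(x)$. Let $\zeta:\Re\to[0,1]$ be smooth, zero on $(-\infty,-1]$ and one on $[0,\infty)$. The function $\chi(y):=\zeta(\delta\ln(2\|y-x\|/\delta))$ vanishes near $x$, and

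$$\nabla\chi=O(\delta/\|y-x\|),\qquad\nabla^2\chi=O(\delta/\|y-x\|^2).$$

Since $g^2-g^1$ and its gradient vanish at $x$, the Hessian of $g^1+\chi(g^2-g^1)$ on the ball is

$$(1-\chi)\nabla^2g^1+\chi\nabla^2g^2+O(\delta).$$

The same holds for $f^1+\chi(f^2-f^1)$. For small $\delta$, the resulting problem is strict and has $g>0$ throughout the ball, and it retains the Slater point of $\mathcal P_2$.

(b) By (a), we may take $\mathcal P_2=(F^*,\ g^*+\frac12\|\cdot-x\|^2)$, which has the Slater point $x-(e_1-e_3)/\sqrt2$. Choose a smooth convex $\rho$ on $[0,\infty)$ that vanishes near $0$ and equals $s^2/2$ for $s\ge\delta/2$. This is possible because the required mean value $\delta/4$ of the non-decreasing function $\rho'$ on $[0,\delta/2]$ lies strictly between its end values. The problem $(F^*,\ g^*+\rho(\|\cdot-x\|))$ has the required properties. □

**Lemma 4.3** (Realization of a path). *Let $t\mapsto(x_t,F_t,g_t,a_t)$ be smooth near $t_0$, and put $d_t:=\dot x_t$. Suppose that $\|x_t\|\le10$, $0<g_t<\|a_t\|$, and*

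$$\dot g_t=a_t^{\mathrm T}d_t,\qquad\dot a_t^{\mathrm T}d_t>0,\qquad\dot F_t^{\mathrm T}d_t>m_F\|d_t\|^2.\tag{13}$$

*Then there is one problem in $\mathcal C(m_F)$ which, for all $t$ near $t_0$, is strict at $x_t$ and has the state $(x_t,F_t,g_t,a_t)$.*

*Proof.* By (13), $d_t\ne0$. For $y$ near $x:=x_{t_0}$, let $t=t(y)$ be the parameter of the nearest point on a short arc of the path, and put

$$\tilde g(y):=g_t+a_t^{\mathrm T}(y-x_t)+K\|y-x_t\|^2.$$

By (13), $\nabla\tilde g(x_t)=a_t$, and hence $d_t^{\mathrm T}\nabla^2\tilde g(x_t)d_t=\dot a_t^{\mathrm T}d_t>0$. At $x_t$, the Hessian of the last term is $2K$ times the projector onto $d_t^\perp$. So $A:=\nabla^2\tilde g(x)\succ0$ for large $K$. The same construction, with values $\int F_t^{\mathrm T}d_t\,\mathrm dt$ and gradients $F_t$, gives $\tilde f$ with $\nabla^2\tilde f(x)\succ m_FI$.

It remains to extend these functions to $\Re^n$. The convex function

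$$h(y):=g_{t_0}+a_{t_0}^{\mathrm T}(y-x)+\eta\sqrt{\eta^2+(y-x)^{\mathrm T}A(y-x)}-\eta^2$$

agrees with $\tilde g$ to second order at $x$. For small $\eta>0$, it is negative at $x-a_{t_0}/\|a_{t_0}\|\in X$. Let $\chi$ be a smooth, compactly supported function equal to one near $0$. As $\delta\to0$, the function $\chi((\cdot-x)/\delta)(\tilde g-h)$ tends to zero in $C^2$, and its support shrinks to $x$. For small $\delta$, adding it to $h$ gives a convex function that equals $\tilde g$ near $x$ and has a Slater point. Extend $\tilde f$ in the same way, with its second-order Taylor polynomial in place of $h$. □

**Theorem 4.4** (No local merit function for $\kappa<1/2$). *Let $Q=I$, $n\ge3$ and $0\le\alpha m_F<1/2$. For every local merit function $M$ on $\mathcal C(m_F)$, there are a problem $\mathcal P\in\mathcal C(m_F)$, a point $x\in X$ and an SQP direction $d$ at $x$ such that $D^-M_{\mathcal P}(x;d)>0$.*

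*Proof.* Suppose that (12) holds. Increasing $m_F$ shrinks the class, so by Remark 2.4 we may adopt the assumptions of the lemmas. Put $b:=1/(2m_F)-1\in(0,1]$.

*The path.* Let $0<\varepsilon<1/2$ and $N\ge1/\varepsilon$. For $t\in[0,2]$, define $\Pi$, $\Gamma$ and $Z>0$ by

$$\Pi:=\frac{\min\{t,2-t\}}\varepsilon,\qquad\Gamma:=\varepsilon\,\mathrm e^{-bt},\qquad\frac{Z^2}2:=\frac{\varepsilon^2}2+\Pi\Gamma+b\int_0^t\Pi\Gamma.$$

We differentiate separately on $[0,1]$ and $[1,2]$. On each interval, the formulas extend smoothly past the end points. We have $Z\dot Z=\Gamma\dot\Pi$, and hence $Z\le3/2$.

Evaluate $u$ and $\tau$ at $\theta=N\Pi(t)$, and put

$$g_t:=\mathrm e^{-t}\Gamma,\qquad p_t:=\mathrm e^{-t}\Pi,\qquad a_t:=u-(\Gamma/Z)e_3,$$

$$w_t:=\mathrm e^{-t}(Ze_3+\tau/N),\qquad F_t:=-w_t-p_ta_t,\qquad d_t:=(1+b)\mathrm e^{-t}Ze_3+\xi_t\tau.$$

Here $\xi_t$ is determined by the equation $\dot a_t^{\mathrm T}d_t=1/N$. Since

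$$\dot a_t=N\dot\Pi\,\tau-\frac{\mathrm d}{\mathrm dt}(\Gamma/Z)\,e_3,\qquad|\dot\Pi|=1/\varepsilon,$$

we have $\xi_t=O(1/N)$ for fixed $\varepsilon$, uniformly in $t$. Finally, let $x_t:=-w_0+\int_0^td_s\,\mathrm ds$.

The definitions give

$$g_t+a_t^{\mathrm T}w_t=0,\qquad a_t^{\mathrm T}d_t=-(1+b)g_t=\dot g_t.\tag{14}$$

The derivative of $\mathrm e^tw_t$ is $\dot Ze_3-\dot\Pi u=-\dot\Pi a_t$. Therefore

$$F_t+\dot F_t+p_t\dot a_t=-(w_t+\dot w_t)-(p_t+\dot p_t)a_t=0.\tag{15}$$

Using (14), (15) and $m_F(1+b)=1/2$, we obtain

$$\begin{aligned}\dot F_t^{\mathrm T}d_t-m_F\|d_t\|^2&=w_t^{\mathrm T}d_t+p_t\dot g_t-p_t/N-m_F\|d_t\|^2\\&=(1+b)\mathrm e^{-2t}\big(Z^2/2-\Pi\Gamma\big)+O(1/N).\end{aligned}$$

Since $Z^2/2-\Pi\Gamma\ge\varepsilon^2/2$, we can fix $N=N(\varepsilon)$ so large that this expression is positive and $\|d_t\|\le4$ for all $t$. Then (13) holds. Moreover, $\|x_t\|\le9$, $\|w_t\|\le2$, and $0<g_t<1/2<\|a_t\|$.

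*Monotonicity along the path.* Near any $t_0$, in either interval, Lemma 4.3 provides a problem $\mathcal P$ realizing the path. The points $x_t+w_t$ and $x_t+d_t$ lie in $\operatorname{int}X$. By (14) and the definition of $F_t$, the point $x_t+w_t$ solves (2), and $P(x_t)=\{p_t\}$. By (15),

$$Hd_t=\dot F_t+p_t\dot a_t=-F_t,$$

while $g_t+a_t^{\mathrm T}d_t=-bg_t<0$. Thus $d_t$ is the SQP direction of $\mathcal P$ at $x_t$. The Lipschitz function $t\mapsto M_{\mathcal P}(x_t)$ is therefore non-increasing near $t_0$, by (12).

By Lemma 4.2(a), the value $\mu(t):=M_{\mathcal P}(x_t)$ is the same for all strict problems with this state. The state is continuous at $t=1$, so $\mu$ is non-increasing on $[0,2]$.

*The initial state.* We have $x_0=F_0=-e_2/N-\varepsilon e_3$, $g_0=\varepsilon$ and $a_0=e_1-e_3$. This is the state of $\mathcal P^*$ at $x_0$. By Lemma 4.2(b),

$$\mu(2)\le\mu(0)\le M_{\mathcal P^*}(x_0)\longrightarrow M_{\mathcal P^*}(0)=0\qquad\text{as }\varepsilon\to0.\tag{16}$$

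*The final state.* We have $\Pi(2)=0$, and

$$Z(2)^2\longrightarrow2b\int_0^2\min\{t,2-t\}\,\mathrm e^{-bt}\,\mathrm dt>0\qquad\text{as }\varepsilon\to0.$$

This limit is positive because $b>0$, that is, because $\kappa<1/2$. Along some sequence $\varepsilon\to0$, the states at $t=2$ therefore converge to $(\bar x,-ce_3,0,e_1)$, with $c>0$ and $\|\bar x\|\le9$. This is the state at $\bar x$ of the everywhere strict problem $\bar{\mathcal P}$ given by

$$\bar f(y):=-c\,e_3^{\mathrm T}y+\tfrac12\|y-\bar x\|^2,\qquad\bar g(y):=e_1^{\mathrm T}(y-\bar x)+\tfrac12\|y-\bar x\|^2.$$

The point $\bar x-e_1$ is a Slater point. The point $\bar x$ is feasible and violates the Karush–Kuhn–Tucker conditions, so $\bar M:=M_{\bar{\mathcal P}}(\bar x)>0$.

When $X$ is inactive in (2) and (3), these subproblems give

$$p=\max\Big\{0,\frac{g-\nabla g^{\mathrm T}F}{\|\nabla g\|^2}\Big\},\qquad d=-H^{-1}\Big(F+\max\Big\{0,\frac{g-\nabla g^{\mathrm T}H^{-1}F}{\nabla g^{\mathrm T}H^{-1}\nabla g}\Big\}\nabla g\Big).$$

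For $\bar{\mathcal P}$ at $\bar x$ we have $p=0$, $H=I$ and $w=d=ce_3$, and $X$ is inactive. By continuity, there is a closed ball $S$ about $\bar x$, of radius less than one, with two properties:

- $M_{\bar{\mathcal P}}\ge\bar M/2$ on $S$.
- $e_3^{\mathrm T}d>0$ on $S$, for every problem whose functions $f,g$ are sufficiently close to $\bar f,\bar g$ in $C^2(S)$.

Fix a smooth $\chi$ supported in $\operatorname{int}S$ and equal to one near $\bar x$. To each of $\bar f$ and $\bar g$, add $\chi$ times an affine function, chosen so that the perturbed problem has the state of the path at $t=2$. These affine functions tend to zero along our sequence. For small $\varepsilon$, the perturbed problem therefore belongs to $\mathcal C(m_F)$, is strict, and has $e_3^{\mathrm T}d>0$ on $S$. It equals $\bar{\mathcal P}$ near $\partial S$.

Lemma 4.2(a), and Lemma 4.1 with $L(y):=-e_3^{\mathrm T}y$, now give $\mu(2)\ge\bar M/2$. This contradicts (16). □

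## 5 Observations and final remarks

Theorem 3.2 with $m_F=0$ shows that for every fixed $\alpha$ there is a monotone problem on which no merit function descends along (3). Taking $m_F>0$ small gives a strongly monotone problem with the same property. A descent method that uses this direction without knowledge of $m_F$ must therefore adapt the scaling, as proposed in [Pat]. The examples depend on $\alpha$.

Curvature of the constraints is essential to these examples. If all $g_i$ are affine, then (3) does not depend on $\alpha$, and for $m_F>0$ Proposition 2.3(b) applies with $\alpha$ large.

Theorem 4.4 shows that the constant $\|Q\|/(2m_F)$ in [Pat, Cor. 3.4(b)] is the best possible for local merit functions. By Proposition 2.3(a) and Theorem 3.2, a bound on the multipliers allows this constant to be halved, and no further information about the problem allows more.

The passage from $\psi_{\alpha,r}$ to $\Psi$ in Proposition 2.3(b) matters because $\psi_\alpha$ can be negative outside $G$. For the same reason, the convergence statement [Pat, Thm. 4.3] does not hold as written. Let $X=[-2,2]$, $F(x)=x+2$, $g(x)=-x$ and $Q=1$, and start at $x=-1$. Then $w=d=1$ and $\psi_\alpha(-1)=-1-1/(2\alpha)$, while the quantity $\theta$ in [Pat, (20)] equals $1/(2\alpha)$. The null-step test $\psi_\alpha\le\theta/(1-\gamma)$ is met for every $\alpha$, so the iterates remain at this infeasible point for every $r$. None of our results uses that theorem.

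Our negative results concern $Q=I$, multiplier estimates taken from (2), and merit functions of the primal variable. They do not cover other multiplier estimates, or acceptance rules with memory, such as filters and adaptively updated penalty parameters.

## References

[BCC12] J.-B. Baillon, P. L. Combettes and R. Cominetti (2012), "There is no variational characterization of the cycles in the method of periodic projections," *Journal of Functional Analysis*, vol. 262, pp. 400–408.

[BeT26] A. Bemporad and T. Tatarenko (2026), "A parametric active-set algorithm for solving monotone generalized Nash equilibrium problems," arXiv:2611.18351.

[BiP12] G. Bigi and M. Passacantando (2012), "Gap functions and penalization for solving equilibrium problems with nonlinear constraints," *Computational Optimization and Applications*, vol. 53, pp. 323–346.

[BiP15] G. Bigi and M. Passacantando (2015), "Descent and penalization techniques for equilibrium problems with nonlinear constraints," *Journal of Optimization Theory and Applications*, vol. 164, pp. 804–818.

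[BoP20] J. Bolte and E. Pauwels (2020), "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[GDT23] B. Goujaud, A. Dieuleveut and A. Taylor (2023), "Counter-examples in first-order optimization: a constructive approach," arXiv:2303.10503.

[Gho02] M. Ghomi (2002), "The problem of optimal smoothing for convex functions," *Proceedings of the American Mathematical Society*, vol. 130, pp. 2255–2259.

[MaZ95] P. Marcotte and D. Zhu (1995), "Global convergence of descent processes for solving non strictly monotone variational inequalities," *Computational Optimization and Applications*, vol. 4, pp. 127–138.

[Pat] M. Patriksson, "A new merit function and an SQP method for non-strictly monotone variational inequalities," in *Nonlinear Optimization and Applications 2*, G. Di Pillo and F. Giannessi (eds.).

[TaF95] K. Taji and M. Fukushima (1995), "A globally convergent Newton method for solving variational inequality problems with inequality constraints," in *Recent Advances in Nonsmooth Optimization*, D.-Z. Du, L. Qi and R. S. Womersley (eds.), World Scientific, Singapore, pp. 405–417.

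[TaF96] K. Taji and M. Fukushima (1996), "A new merit function and a successive quadratic programming algorithm for variational inequality problems," *SIAM Journal on Optimization*, vol. 6, pp. 704–713.

[TFI93] K. Taji, M. Fukushima and T. Ibaraki (1993), "A globally convergent Newton method for solving strongly monotone variational inequalities," *Mathematical Programming*, vol. 58, pp. 369–383.
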